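# Worst-case complexity of conical algorithms with ω-subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conical algorithm with ω-subdivisions minimizes a concave function with bounded upper level sets over a polytope, and it is known to stop for every accuracy $\varepsilon>0$. We bound from both sides the exponent of $1/\varepsilon$ in the total number of cones it generates. Suppose that there are $n$ variables and $n+r$ inequalities, that initial cones are defined by $n$ active constraints, and that basic solutions of the linear subproblems are used. Then the worst-case exponent has exact order $nr\log^2 r$ whenever $r$ is large enough and $r\log r\le n$. The upper bound holds for every selection rule and allows degenerate vertices. The lower bound is attained by a problem independent of $\varepsilon$, under every selection rule and every way of breaking ties. For $r$ proportional to $n$ the two bounds differ by a factor $O(\log n)$. Corresponding bounds are proved for best-first selection with $\varepsilon=0$, when the initial matrices exist.

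**Key words.** concave optimization – conical algorithms – ω-subdivisions – worst-case complexity

## 1. Introduction

Let
$$P=\{x\in\mathbb R^n: Ax\le b\}$$
be a full-dimensional polytope described by $n+r$ inequalities, where $n,r\ge2$. Let $f:\mathbb R^n\to\mathbb R$ be concave, with all sets $\{x:f(x)\ge\gamma\}$ bounded. We study the problem
$$f^*=\min_{x\in P}f(x).\tag{1}$$
Some vertex of $P$ is optimal, but the problem is NP-hard [9]. Solution methods are surveyed in [3]. Among the oldest are the conical algorithms, which originate with Tuy [11].

Locatelli [7] proved that the conical algorithm using only ω-subdivisions is finite for every accuracy $\varepsilon>0$ and convergent for $\varepsilon=0$. We sharpen this theorem by estimating the total work. For the algorithm of Sect. 2 with basic solutions, the number of cones is at most
$$C\,(1/\varepsilon)^{O(nr\log^2r)},$$
where $C$ depends on the problem but not on $\varepsilon$. For large $r$ with $r\log r\le n$, the order of this exponent is best possible, including both logarithmic factors.

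Sect. 2 describes the algorithm and reviews earlier results. Sect. 3 states the theorems and explains how they fit together. The technical proofs are in the appendix. Logarithms are natural unless a base is shown.

## 2. Description of conical algorithms

For a nonsingular $n\times n$ matrix $Q$, let $C(Q)$ be the cone generated by its columns, and let $\ell_Q(x)$ be the sum of the entries of $Q^{-1}x$. For $x\ne0$ and $\gamma\le f(0)$, let $\mathrm{ext}[x;\gamma]$ be the farthest point of the ray through $x$ at which $f\ge\gamma$. The algorithm has two phases.

**Phase I.** Given $\bar x\in P$, find a vertex $\bar v$ with $f(\bar v)\le f(\bar x)$ that has no better adjacent vertex. Move the origin to $\bar v$, and put $\tau=f(\bar v)$ and $\gamma=\tau-\varepsilon$. Choose $n$ linearly independent constraints active at $\bar v$. They define a cone containing $P$, with unit generators $\hat q_1,\dots,\hat q_n$. Let $Q_0$ have the columns $\mathrm{ext}[\hat q_j;\gamma]$, and start a list with $C(Q_0)$.

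**Phase II.**

1. For each new cone $C(Q)$, find the optimal value $\mu(Q)$ and an optimal solution $\omega(Q)$ of
$$\max\{\ell_Q(x):x\in P\cap C(Q)\}.\tag{2}$$
2. If some $f(\omega(Q))<\tau$, return to Phase I with $\bar x=\omega(Q)$.
3. Discard the cones with $\mu(Q)\le1$. If none is left, stop; then $f(\bar v)\le f^*+\varepsilon$.
4. Select a remaining cone $C(Q)$ and write $\omega(Q)=Q\lambda$.
5. Replace $C(Q)$ by its children and go to Step 1. There is one child for each $i$ with $\lambda_i>0$, obtained by replacing column $i$ with $\mathrm{ext}[\omega(Q);\gamma]$.

Step 5 is the ω-subdivision. The selection in Step 4 is *best-first* if it maximizes $\mu(Q)$. For $\varepsilon=0$ we assume, as in [7], that $Q_0$ is nonsingular. This holds when $\bar v$ is nondegenerate.

Let $\bar Ax\le\bar b$ be the $r$ constraints not used to define $C(Q_0)$, written in the translated coordinates. Then $\bar b\ge0$, and (2) is equivalent to
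$$\max\Big\{\sum_i\lambda_i:\ \bar AQ\lambda\le\bar b,\ \lambda\ge0\Big\}.\tag{3}$$
A basic solution of (3) has at most
$$p=\min\{n,r\}$$
positive entries. In [7] the initial cone may be any simplicial cone containing $P$. If one such cone is fixed for each vertex, our upper bounds hold with the same proofs, taking $\bar A=A$ and $n+r$ in place of $r$.

The ω-subdivision was introduced in [11] and studied further in [1] and [12]. Its finiteness for $\varepsilon>0$ was established independently by Locatelli [7] and by Jaumard and Meyer [4, 5]. Kuno and Ishihama [6] gave another convergence proof and a related rule, ω-bisection. Locatelli and Raber [8] treated the simplicial algorithm. These results are qualitative, and we know of no published estimate of the exponent studied here.

We borrow two ideas from this work. From [7] we take the decrease of $\ell_Q$ along nested cones and the fact that $\varepsilon>0$ forces each ω-point to be extended by a definite factor. From [4, 5] we take the use of hyperplanes that support the whole polytope, which we obtain from the dual of (3).

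## 3. The main ideas of the proof

A *chain* is a sequence $C(Q_0)\supset\dots\supset C(Q_d)$ of cones that are all subdivided in one execution of Phase II, each being a child of the preceding one. Write $\mu_k=\mu(Q_k)$ and $\omega_k=\omega(Q_k)$. Thus $\mu_k>1$ and $f(\omega_k)\ge\tau$. Let $s(x)=\bar b-\bar Ax$ be the slack vector, which is nonnegative on $P$.

The first theorem relates the subproblems along a chain.

**Theorem 1.** *There is a constant $\kappa\ge1$, depending only on the problem, with the following property. Let $0\le\varepsilon\le1$, and put $K=\kappa/\varepsilon$ if $\varepsilon>0$ and $K=\kappa$ if $\varepsilon=0$. For every chain, the numbers $\delta_k=\mu_k-1+\varepsilon/\kappa$ satisfy $K\ge\delta_0\ge\dots\ge\delta_d>0$, and there are row vectors $y^k\in\mathbb R^r_+$ such that*

*(a) $y^ks(x)\le K$ for all $x\in P$;*

*(b) $y^js(\omega_k)\le\delta_j-\delta_k$ for $j\le k$;*

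*(c) $y^ks(\omega_j)\ge\delta_k$ if $j<k$ and $\mathrm{ext}[\omega_j;\gamma]$ is a column of $Q_k$ on which $\omega_k$ has a positive coefficient.*

The proof is in Appendix A.

The situation in (c) occurs at least once in every $n$ steps. Each occurrence gives a point at which all sufficiently early dual solutions are small, by (b), while a later one is large. We count these occurrences in two ways. One uses the nonnegativity of the $r$ terms of $y^ks(x)$, and the other uses only the dimension. Put
$$\Gamma=\min\big\{4r\log(2r),\ 12(n+1)(\sqrt{n+1}+1)\big\}.$$

**Theorem 2.** *In the setting of Theorem 1, every chain satisfies*
$$d+1\le n+n\Gamma\big(1+\log(K/\delta_d)\big).$$

The proof is in Appendix B. The upper bound on the total work follows.

**Theorem 3.** *Suppose that basic optimal solutions are used. There is a constant $C$, depending only on the problem, such that for $0<\varepsilon\le1$ and any selection rule the algorithm generates at most*
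$$C\,\varepsilon^{-2n\Gamma\log p}$$
*cones. With arbitrary optimal solutions the same holds with $n$ in place of $p$.*

*Proof.* Every chain has $\delta_d>\varepsilon/\kappa$. By Theorem 2, the tree of one execution of Phase II has depth at most $D=n+n\Gamma(1+2\log(\kappa/\varepsilon))$. Each node has at most $p$ children, or at most $n$ if solutions need not be basic. So the tree has at most $2p^D$ nodes, respectively $2n^D$. Since $\tau$ decreases at each restart, there is at most one execution for each vertex of $P$. □

This count looks wasteful, since it allows full branching at every node down to the maximal depth. The main part of the paper shows that, when $r\log r\le n$, it loses only a constant factor in the exponent.

**Theorem 4.** *There are absolute constants $c_0>0$ and $r_0$ such that for all $n,r\ge r_0$ there exist a problem (1), a number $c>0$ and an exponent*
$$\beta\ge c_0\,n\,\min\{n,\,r\log r\}\log p$$
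*with the following property. The origin is a nondegenerate optimal vertex, and for every $0<\varepsilon\le1$, Phase II entered at the origin generates at least $c\,\varepsilon^{-\beta}$ cones. This holds for every selection rule and every choice of optimal solutions in (2).*

The proof is in Appendix C. We first build a sequence of linear programs, periodic up to scaling, in which each optimal solution uses the point produced by the preceding one. Their values fall by a factor of ten only after a number of steps of order $\min\{n,r\log r\}$. We then attach to each step a number of columns of order $n$, which can be replaced in $\exp(\Omega(n\log p))$ different orders.

Let $N(\varepsilon)$ be the largest number of cones generated on a given problem by a run with basic optimal solutions. Define the worst-case exponent
$$\alpha(n,r)=\sup\ \limsup_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},$$
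where the supremum is over all problems with $n$ variables and $n+r$ inequalities. Theorems 3 and 4 together give our main result.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ and $r_0$ such that, for all $n,r\ge r_0$,*
$$c_0\,n\min\{n,\,r\log r\}\log p\ \le\ \alpha(n,r)\ \le\ C_0\,n\min\{n^{3/2},\,r\log r\}\log p .$$
*In particular,*
$$\alpha(n,r)=\Theta(n\,r\log^2r)\qquad\text{if } r\ge r_0\text{ and } r\log r\le n .$$

The same exponents govern the case $\varepsilon=0$. Let $\mu^{(N)}$ be the value of the cone selected for the $N$-th subdivision in an execution of Phase II.

**Theorem 6.** *Let $\varepsilon=0$, let $Q_0$ be nonsingular, and use best-first selection and basic optimal solutions. Whenever an $N$-th subdivision takes place,*
$$\mu^{(N)}-1\le C\,N^{-1/(n\Gamma\log p)},$$
*where $C$ depends only on the problem. For the problem of Theorem 4, with Phase II entered at the origin, there is $c'>0$ such that an $N$-th subdivision takes place for every $N$ and*
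$$\mu^{(N)}-1\ge c'N^{-1/\beta}.$$

The proof is in Appendix D.

We do not determine the order of $\alpha(n,r)$ when $r\log r$ is much larger than $n$. For $r$ proportional to $n$, Theorem 5 places it between $n^2\log n$ and $n^2\log^2n$, up to constants. The problem in Theorem 4 has a piecewise linear objective and infinitely many global minimizers, and no lower bound is claimed for strictly concave objectives.

## Appendix A. Proof of Theorem 1

The set $\{x:f(x)\ge f^*-1\}$ is compact and contains $P$ and all columns. Let $R$ be its diameter and $L$ a Lipschitz constant of $f$ on it. We take $\kappa\ge\max\{1,LR\}$.

Let $q_k^*=\mathrm{ext}[\omega_k;\gamma]$. Then $f(q_k^*)=\gamma$ and $\omega_k=\theta_kq_k^*$ with $0<\theta_k\le1$. From
$$\varepsilon\le f(\omega_k)-f(q_k^*)\le LR(1-\theta_k)$$
we get $\theta_k\le1-\varepsilon/\kappa$.

Since $\ell_{Q_k}(q_k^*)=\mu_k/\theta_k>1$, comparing values on the columns of $Q_{k+1}$ gives $\ell_{Q_k}\ge\ell_{Q_{k+1}}$ on $C(Q_{k+1})$. Hence
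$$\ell_{Q_j}\ge\ell_{Q_k}\quad\text{on }C(Q_k)\qquad(j\le k),\tag{4}$$
and $\delta_k$ is nonincreasing.

Let $y^k$ be any optimal dual solution of (3) for $Q_k$. Then $y^k\ge0$, $y^k\bar b=\mu_k$, and $y^k\bar Aq\ge1$ for every column $q$ of $Q_k$. For $j\le k$, (4) gives
$$y^js(\omega_k)=\mu_j-y^j\bar A\omega_k\le\mu_j-\ell_{Q_j}(\omega_k)\le\mu_j-\mu_k,$$
which is (b). Under the hypothesis of (c), complementary slackness gives $y^k\bar Aq_j^*=1$. Therefore $y^ks(\omega_j)=\mu_k-\theta_j\ge\delta_k$.

It remains to choose the dual solutions bounded, which needs an argument at a degenerate vertex. We use Hoffman's theorem [2]: for every matrix $B$ there is a constant $H_B$ such that, whenever $\{z:Bz\le c\}$ is nonempty, its distance from any point $z_0$ is at most $H_B\|(Bz_0-c)_+\|$.

Write the columns of $Q_0$ as $t_j\hat q_j$, and let $t=\min_jt_j$. The constants in $O(\cdot)$ below depend only on the problem, because there are finitely many initial cones. Since $P$ is bounded, $\mu_k\le\mu_0=O(1/t)$.

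Split $\bar A$ into $\bar A_+$ and $\bar A_0$, according to whether the right-hand side is positive or zero. Let $(y_+,y_0)$ be an optimal dual solution for $Q_k$. Its objective value is $\mu_k$, so $\|y_+\|=O(1/t)$. Let $J$ index the columns of $Q_0$ not yet replaced in $Q_k$, and consider the system
$$0\le z\le y_0,\qquad z\bar A_0\hat q_j\ge 1/t_j-y_+\bar A_+\hat q_j\quad(j\in J).$$
It is satisfied by $z=y_0$, and its violation at $z=0$ is $O(1/t)$. Its matrix belongs to a finite family. By Hoffman's theorem it has a solution with $\|z\|=O(1/t)$.

Every other column $q$ of $Q_k$ is a positive multiple of a point of $P$. Thus $\bar A_0q\le0$, and so $z\bar A_0q\ge y_0\bar A_0q$. It follows that $y^k=(y_+,z)$ is dual feasible. It is optimal and has norm $O(1/t)$.

For $\varepsilon>0$ we have $\varepsilon=f(0)-f(t_j\hat q_j)\le Lt_j$, so $1/t\le L/\varepsilon$. For $\varepsilon=0$, $t$ takes one of finitely many positive values. A sufficiently large $\kappa$ therefore gives (a) and $\delta_0\le\mu_0\le K$. □

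## Appendix B. Proof of Theorem 2

Put $h_0=0$. Given $h_{k-1}$, let $h_k$ be the first index $h\in(h_{k-1},d]$ such that $\omega_h$ has a positive coefficient on a column inserted at some step $j_k\in[h_{k-1},h)$.

If $h_{k-1}+n\le d$, then $h_k$ exists and $h_k\le h_{k-1}+n$. Indeed, until $h_k$ is reached each step replaces one of the original columns of $Q_{h_{k-1}}$, and after $n$ such steps none is left. So if $h_G$ is the last index defined, then
$$d+1\le n(G+1).$$

Put $\Lambda=\log(K/\delta_d)$. It suffices to prove $G\le\Gamma(1+\Lambda)$, and we may assume $G\ge1$. For $1\le k\le G$, write $x_k=\omega_{j_k}$, $z^k=y^{h_k}$ and $\rho_k=\delta_{h_k}$. If $j<k$, then $h_j\le j_k<h_k$. Theorem 1 therefore gives
$$z^ks(x_k)\ge\rho_k,\qquad z^js(x_k)\le\rho_j-\rho_k\le\rho_j\log(\rho_j/\rho_k)\quad(j<k).\tag{5}$$
The next two lemmas complete the proof.

**Lemma 1.** $G\le2r\log(2r)\,(1+2\Lambda)$.

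*Proof.* Let $u_{ki}=z_i^ks_i(x_k)/\rho_k\ge0$. Fix a coordinate $i$ and a threshold $v\in(0,1]$. Suppose that $u_{ki}\ge v$ for the indices $k_1<\dots<k_m$, where $m\ge1$. Rearranging factors cyclically,
$$v^m\prod_{t=1}^m\rho_{k_t}\le\prod_{t=1}^m z_i^{k_t}s_i(x_{k_t})=z_i^{k_m}s_i(x_{k_1})\prod_{t=1}^{m-1}z_i^{k_t}s_i(x_{k_{t+1}}).$$
Put $\Delta_t=\log(\rho_{k_t}/\rho_{k_{t+1}})$, so that $\sum_t\Delta_t\le\Lambda$. Theorem 1(a), (5) and the inequality $x\le e^{x-1}$ give
$$v\le e^{\Lambda}\prod_{t=1}^{m-1}\frac{\Delta_t}{v}\le\exp\Big(\Lambda+\frac\Lambda v-m+1\Big).$$
Hence
$$m\le1+\log(1/v)+\Lambda+\Lambda/v\le(1+2\Lambda)/v .$$

By (5), $\sum_i\min\{u_{ki},1\}\ge1$ for every $k$. Consequently
$$\int_{1/(2r)}^1\#\{i:u_{ki}\ge v\}\,dv\ge\frac12 .$$
Summing over $k$ yields
$$\frac G2\le r\int_{1/(2r)}^1\frac{1+2\Lambda}{v}\,dv=r(1+2\Lambda)\log(2r).\qquad\square$$

The second lemma adapts the determinant argument for discounted Gram matrices used for linear bandits [10]. Here the discount also depends on the decrease of $\rho_k$.

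**Lemma 2.** *With $\bar n=n+1$, we have $G\le12\bar n(\sqrt{\bar n}+1)(1+\Lambda)$.*

*Proof.* Take a simplex of maximal volume in $P$, and let $\xi_k\in\mathbb R^{\bar n}$ be the barycentric coordinates of $x_k$. By Cramer's rule their absolute values are at most $1$. Let $a_k$ list the values of the affine function $z^ks(\cdot)/\rho_k$ at the vertices of the simplex. By Theorem 1(a) and (5),
$$\|\xi_k\|^2\le\bar n,\quad\|a_k\|^2\le\bar ne^{2\Lambda},\quad a_k^T\xi_k\ge1,\quad0\le a_j^T\xi_k\le\log(\rho_j/\rho_k)\ \ (j<k).$$
Define
$$t_k=\frac{k}{2\bar n}+2\sqrt{\bar n}\,\log\frac K{\rho_k},\qquad V_k=\frac{I}{2\bar n}+\sum_{j<k}e^{t_j}a_ja_j^T .$$
Since $x^2e^{-2\sqrt{\bar n}x}\le e^{-2}/\bar n$ for $x\ge0$,
$$e^{-t_k}\xi_k^TV_k\xi_k\le\frac12+\frac{e^{-2}}{\bar n}\sum_{i\ge1}e^{-i/(2\bar n)}\le\frac12+2e^{-2}<1 .$$
The Cauchy–Schwarz inequality gives $e^{t_k}a_k^TV_k^{-1}a_k\ge1$, so $\det V_{k+1}\ge2\det V_k$. Comparing the determinant with the trace,
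$$\frac{2^{G/\bar n}}{2\bar n}\le(\det V_{G+1})^{1/\bar n}\le\frac{\operatorname{tr}V_{G+1}}{\bar n}\le\frac1{2\bar n}+(2\bar n+1)e^{t_G+2\Lambda}\le3\bar n\,e^{t_G+2\Lambda}.$$
Taking logarithms,
$$G\Big(\log2-\frac12\Big)\le\bar n\big(\log(6\bar n^2)+2(\sqrt{\bar n}+1)\Lambda\big).$$
The claim follows from $\log2-\frac12>\frac16$ and $\log(6\bar n^2)\le2(\sqrt{\bar n}+1)$. □

## Appendix C. Proof of Theorem 4

The auxiliary symbols of Appendices A and B are not used here. The construction depends on positive integers $M,G,a,S$, which are chosen at the end.

### C.1. A sequence of nearly orthogonal vectors

The following lemma supplies the factor $r\log r$. Its spacing rule imitates the separation of fractions with given denominators.

**Lemma 3.** *Let $N_0=\lfloor M/33\rfloor\ge128$, $L=\lfloor\log_{128}N_0\rfloor$ and $1\le G\le LN_0$. There are Euclidean unit vectors $B_1,\dots,B_G\in\mathbb R_+^M$ with*
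$$B_i\cdot B_j\le\frac{|i-j|-1}{6G}\qquad(i\ne j).\tag{6}$$

*Proof.* It suffices to treat $G=LN_0$, since an initial segment then works for smaller $G$. Let $l_i\in\{0,\dots,L-1\}$ be the residue of $i$ modulo $L$. Call $i$ and $j$ *close* if $|i-j|<7G\,2^{-l_i-l_j}$.

We construct sets $X_i\subset\{1,\dots,M\}$ of size $4^{l_i}$ such that any two share at most one element and sets with close indices are disjoint. Then $B_i$ is $2^{-l_i}$ times the indicator vector of $X_i$. If $X_i$ and $X_j$ meet, the inner product is $x=2^{-l_i-l_j}$. Since $Gx\ge1$, we have $|i-j|-1\ge7Gx-1\ge6Gx$, which proves (6).

Build the sets in order of nondecreasing $l_i$, one element at a time. While building $X_i$, forbid the following elements.

1. Elements of completed sets whose indices are close to $i$. For each $l\le l_i$, at most $14N_02^{-l_i-l}+1\le15N_02^{-l_i-l}$ such indices have residue $l$. This forbids at most $\sum_{l\le l_i}15N_02^{l-l_i}<30N_0$ elements.
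2. Elements lying in at least $L4^L$ completed sets. There are at most $G4^L/(L4^L)=N_0$ of them.
3. Elements already in $X_i$, and elements of completed sets that already meet $X_i$. By rule 2 there are at most $4^L(1+L16^L)\le128^L\le N_0$ of them.

Fewer than $32N_0<M$ elements are forbidden, so the construction can always continue. □

### C.2. A periodic sequence of linear programs

Write each integer as $[t,i]=t(G+1)+i$, with $t\in\mathbb Z$ and $1\le i\le G+1$. Abbreviate $\langle t\rangle=[t,G+1]$. Put
$$T=4(G+1),\qquad\vartheta=10^{-4},\qquad c_i=2-\frac{i-1}G,\qquad g_{[t,i]}=10^{-t}c_i .$$
Divide the coordinates of $\mathbb R^{4(M+2)}$ into four groups of size $M+2$, indexed modulo $4$. The vector $u_{[t,i]}$ vanishes outside group $t$, and in that group
$$u_{[t,i]}=10^{-t}(0,c_i^2,B_i)\quad(i\le G),\qquad u_{\langle t\rangle}=10^{-t}(1,0,0).$$
Thus $u_{h+T}=\vartheta u_h$ and $g_{h+T}=\vartheta g_h$.

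For $k=[t,i]$, let
$$J_k=\{\langle t-2\rangle\}\cup\{k-G-1,\dots,k-1\}.$$
Define a probability vector $\bar\lambda^k$ on $J_k$ and an index $o(k)$ as follows.

- If $i\le G$, put weights $\frac14,\frac14,\frac12$ on $\langle t-2\rangle,\langle t-1\rangle,[t-1,i]$, and let $o(k)=[t-1,i]$.
- If $i=G+1$, put weights $\frac12,\frac12$ on $\langle t-2\rangle,\langle t-1\rangle$, and let $o(k)=\langle t-2\rangle$.

In both cases $o(k)\ne k-1$ and $J_{k+1}=(J_k\cup\{k\})\setminus\{o(k)\}$.

For a small $\sigma>0$, let $\lambda^k$ be $(1-\sigma)\bar\lambda^k$ with an additional weight $\sigma$ on $k-1$. The vectors
$$w_h=\frac1{g_h}\Big(u_h-\sum_j\lambda_j^hu_j\Big)$$
depend only on $h$ modulo $T$. Consider the following program in nonnegative variables $\lambda_j$ ($j\in J_k\cup\{k\}$) and $\nu_h$ ($h$ modulo $T$):
$$\max\Big\{\sum_h\nu_h:\ \sum_j\lambda_j=1,\ \ \sum_j\lambda_ju_j+\sum_h\nu_hw_h\ge0\Big\}.\tag{7}$$

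**Lemma 4.** *If $\sigma>0$ is small enough, then for every $k$ the unique optimal solution of (7) is $\lambda=\lambda^k$, $\nu_k=g_k$, and $\nu_h=0$ for all other $h$.*

*Proof.* Adding $G+1$ to all indices permutes the groups and divides the $u_h$ and $g_h$ by $10$. So we may assume $k=[0,i]$. Put $c=c_i=g_k\in[1,2]$, $B_0=0$ and $\pi_j=B_{i-1}\cdot B_j$. Let $Y$ be the nonnegative linear form whose coefficients in groups $-2,-1,0,1$ are, respectively,
$$\tfrac1{100}(c,0,0),\qquad\tfrac1{10}(c,\,1/c,\,3cB_{i-1}),\qquad(0,0,cB_{i-1}),\qquad10\,(c/4,0,0).$$
Its values are as follows.

| | $t=-2$ | $t=-1$ | $t=0$ | $t=1$ |
|---|---|---|---|---|
| $Y(u_{[t,j]})$, $j\le G$ | $0$ | $c_j^2/c+3c\pi_j$ | $c\pi_j$ | $0$ |
| $Y(u_{\langle t\rangle})$ | $c$ | $c$ | $0$ | $c/4$ |

We have $\pi_{i-1}=1$ if $i\ge2$, and $\pi_i=0$ if $i\le G$. Hence $Y(u_k)=0$, and $Y(u_j)=c$ on the support of $\lambda^k$.

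At all other indices of $J_k$ the value is smaller than $c$. For $[0,j]$ with $j<i-1$, this holds because $\pi_j<1$. For $[-1,j]$ with $i<j\le G$, (6) gives
$$c_j^2/c+3c\pi_j<c_j+(j-i)/G=c .$$

Let $\Delta_h=\sum_j\lambda_j^hY(u_j)-Y(u_h)-g_h$ for $1\le h\le T$. Then $\Delta_k=0$ for every $\sigma$. At $\sigma=0$ all the other $\Delta_h$ are positive:

- For $h=[0,j]$ with $j\le G$ and $j\ne i$, we have $\Delta_h=(c-c_j)^2/(2c)+c\pi_j/2$.
- For $h=\langle0\rangle\ne k$, we have $\Delta_h=c-1$.
- For $h=[1,j]$ with $j\le G+1$, we have $\Delta_h\ge c/4-1/5$.
- For $h=[2,j]$ or $[3,j]$, the weight on $\langle1\rangle$ is at least $\frac14$ and $Y(u_h)\le10\vartheta$. So $\Delta_h\ge c/16-10\vartheta-1/50$.

These finitely many strict inequalities persist for small $\sigma>0$.

Let $(\lambda,\nu)$ be feasible, with constraint vector $v=\sum\lambda_ju_j+\sum\nu_hw_h\ge0$. Since $Y(w_h)=-1-\Delta_h/g_h$,
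$$\sum_h\nu_h=\sum_j\lambda_jY(u_j)-\sum_h\nu_h\Delta_h/g_h-Y(v)\le c .$$
The stated solution has $v=u_k$ and attains this bound.

At any optimum, therefore, $\nu$ is as stated, $\lambda$ vanishes off the support of $\lambda^k$, and $Y(v)=0$. Both $v$ and $u_k$ then vanish in each coordinate where $Y$ has a positive coefficient. So does
$$v-u_k=\sum_j(\lambda_j-\lambda_j^k)u_j .$$
The first coordinates of groups $-2$ and $-1$ give $\lambda_j=\lambda_j^k$ for $j=\langle-2\rangle,\langle-1\rangle$. If $i\le G$, the second coordinate of group $-1$ gives the same for $j=[-1,i]$. At most one index of the support remains, and its weight is fixed by $\sum\lambda_j=1$. □

Fix such a $\sigma$.

### C.3. Labelled copies

We now split each $u_h$ into labelled copies, so that the next program has to use many of them at once. Define positive numbers $\xi_k$ by
$$\xi_0=1,\qquad\xi_k=\chi\,\lambda_{k-1}^k\,\xi_{k-1}\quad(k\in\mathbb Z),$$
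where $\chi>0$ is chosen so that $\xi_{k+T}=\vartheta\xi_k$. This is possible because $\lambda^k_{k-1}$ is positive and $T$-periodic.

Add $2(2a+1)$ coordinates with unit vectors $E_h,F_{h,1},\dots,F_{h,2a}$, where $h$ is read modulo $2$. Put $F_{h,2a+1}=0$. For $1\le i\le2a+1$ define
$$u_{h,i}=u_h+\xi_hF_{h,i},\qquad\hat w_h=w_h+\frac{\xi_h}{g_h}E_h,$$
$$z_{h,i}=F_{h,i}-E_h-\frac1{\chi(2a+1-i)}\sum_{l=1}^{2a+1-i}F_{h-1,l},$$
where the last term is omitted for $i=2a+1$. The vector $\hat w_h$ depends on $h$ modulo $T$, and $z_{h,i}$ on $h$ modulo $2$.

For $1\le j\le2a+1$ let
$$I_{k,j}=\{(h,2a+1):h\in J_k\}\cup\{(k-1,i):1\le i\le2a+1-j\}\cup\{(k,i):1\le i\le j\}.$$
For $\eta>0$, consider the following program in nonnegative variables:
$$\begin{aligned}\max\ &\sum\nu_h+\eta\sum\zeta_{h,i}/i\\ \text{subject to }&\sum_{I_{k,j}}\lambda_{h,i}=1,\\ &v:=\sum_{I_{k,j}}\lambda_{h,i}u_{h,i}+\sum\nu_h\hat w_h+\sum\zeta_{h,i}z_{h,i}\ge0 .\end{aligned}\tag{8}$$

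**Lemma 5.** *If $\eta>0$ is small enough, then for all $k,j$ the program (8) has a unique optimal solution. Its value is $V_{k,j}=g_k+\eta\xi_k/j$, and it has $v=u_{k,j}$. Its weights are zero on all pairs $(k,i)$. They are positive on $(o(k),2a+1)$ and on $(k-1,i)$ for $1\le i\le2a+1-j$.*

*Proof.* The feasible set does not depend on $\eta$. It is bounded, because the old coordinates bound $\nu$ by Lemma 4, and the coordinates $E_h$ then bound $\zeta$. Replacing $k$ by $k+T$ only multiplies $\nu$ and $\zeta$ by $\vartheta$. So for small $\eta$, uniformly in $k$ and $j$, the optimal solutions are found by first maximizing $\sum\nu_h$ and then $\sum\zeta_{h,i}/i$.

By Lemma 4, the first maximum is $g_k$, and it is attained with $\zeta=0$. It forces $\nu_k=g_k$, $\nu_h=0$ for all other $h$, and $\sum_i\lambda_{h,i}=\lambda_h^k$ for each $h$.

The coordinate $E_{k-1}$ now gives $\zeta_{k-1,i}=0$ for all $i$, and $E_k$ gives $\sum_i\zeta_{k,i}\le\xi_k$. For $i<j$, nothing contributes positively to the coordinate $F_{k-1,2a+1-i}$, so $\zeta_{k,i}=0$. Hence $\sum\zeta_{h,i}/i\le\xi_k/j$, with equality exactly when $\zeta_{k,j}=\xi_k$ is the only nonzero entry of $\zeta$.

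If $j\le2a$, this choice is feasible exactly when
$$\lambda_{k-1,i}\ge\frac{\xi_k}{\chi\,\xi_{k-1}(2a+1-j)}=\frac{\lambda_{k-1}^k}{2a+1-j}\qquad(1\le i\le2a+1-j).$$
Since $\sum_i\lambda_{k-1,i}=\lambda^k_{k-1}$, these inequalities have exactly one solution, and all of them are tight. If $j=2a+1$, the only pair with first entry $k-1$ is $(k-1,2a+1)$, and there is no further condition. In both cases the solution is unique, and substitution gives $v=u_{k,j}$. □

Fix such an $\eta$. By duality, for each $k,j$ there is a vector $y\ge0$ such that all nonnegative $\lambda,\nu,\zeta$, feasible or not, satisfy
$$\sum\nu_h+\eta\sum\zeta_{h,i}/i\le V_{k,j}\sum\lambda_{h,i}-y\cdot v.\tag{9}$$
The same $y$ serves for $k+T$. We can therefore fix $H>0$ with $\|y\|_1\le H$ for all $k,j$.

### C.4. The concave problem

Fix $k_0$ so large that
$$\Theta_h:=\sum_{k_0\le l\le h}(g_l+\eta\xi_l)\le1\qquad\text{for all }h,$$
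where an empty sum is zero. Let $\mathcal L_k$ be the list containing

- $(h,2a+1)$ once for each $h\in J_k$;
- $(k-1,i)$ exactly $S+1$ times for each $1\le i\le a$;
- $(k-1,i)$ once for each $a<i\le2a$.

Its length is $n'=G+2+2a+aS$. Assume that
$$n\ge5G+6a+aS+8,\qquad r\ge4M+4a+12.\tag{10}$$
Write $x=(x',x'')\in\mathbb R^{n'}\times\mathbb R^{n-n'}$, and let $t'(x)$ and $t''(x)$ be the sums of the entries of $x'$ and $x''$.

Define a linear map $Z$ on $\mathbb R^n$ as follows. It sends the first $n'$ unit vectors to the vectors $u_{h,i}$ listed by $\mathcal L_{k_0}$. It sends each remaining unit vector to one of the vectors $\hat w_h$ or $(i/\eta)z_{h,i}$, using each of these at least once. By (10) there are enough unit vectors. Let
$$P=\{x\ge0:\ t'(x)\le1,\ \ t''(x)\le1,\ \ t'(x)-H(Zx)_l\le1\text{ for all }l\},$$
$$f(x)=\min\{t'(x)+t''(x),\ 1-\|x'\|_1,\ 1-\|x''\|_1\}.$$
Besides $x\ge0$ there are $4M+4a+12$ inequalities. Repeat one of them to obtain exactly $r$.

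The set $P$ is a full-dimensional polytope, and the origin is a nondegenerate vertex. The function $f$ is concave and has bounded upper level sets. Also $f\ge0=f(0)$ on $P$, so Step 2 never causes a restart. Finally, $Q_0=(1+\varepsilon)I$.

Say that a point $x\ge0$ has *type* $(h,i)$ if
$$t'(x)=1,\qquad t''(x)\le\Theta_h,\qquad Zx=u_{h,i}.$$
A cone is in *state* $(k,j)$ if its columns, divided by $1+\varepsilon$, are the last $n-n'$ unit vectors together with $n'$ points having types in $I_{k,j}$, and every type in $I_{k,j}\setminus\{(k,j)\}$ occurs. The initial cone is in state $(k_0,1)$, with list of types $\mathcal L_{k_0}$.

**Lemma 6.** *Let $\varepsilon\ge0$ and let $C(Q)$ be in state $(k,j)$, with $k\ge k_0$. Then*
$$\mu(Q)=\frac{1+V_{k,j}}{1+\varepsilon}.$$
*Every optimal solution $\omega$ has type $(k,j)$, and $\mathrm{ext}[\omega;-\varepsilon]=(1+\varepsilon)\omega$. For each type with positive weight in Lemma 5, $\omega$ has a positive coefficient on some column of that type.*

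*Proof.* Expand $x\in P\cap C(Q)$ in the columns divided by $1+\varepsilon$. Adding the coefficients of copies, and absorbing the factors $i/\eta$ into $\zeta$, gives nonnegative variables as in (8). They satisfy $\sum\lambda_{h,i}=t'(x)$ and $v=Zx$. Moreover, $(1+\varepsilon)\ell_Q(x)$ is $t'(x)$ plus the objective of (8).

Each entry of $Zx$ is at least $-(1-t'(x))/H$. So (9) gives
$$(1+\varepsilon)\ell_Q(x)\le t'(x)+V_{k,j}\,t'(x)+(1-t'(x))\le1+V_{k,j}.$$
Equality requires $t'(x)=1$. In that case $Zx\ge0$, and the variables must be the optimal solution of (8).

Conversely, that solution uses only types $(h,i)$ with $h<k$, and all of these occur among the columns. Any point $x$ representing it has $t'(x)=1$, $Zx=u_{k,j}\ge0$ and
$$t''(x)\le\Theta_{k-1}+V_{k,j}\le\Theta_k\le1 .$$
It therefore belongs to $P$, attains the bound, and has type $(k,j)$. The formula for the extension follows from the definition of $f$. The last assertion holds because the weight of a type is the sum of the coefficients of its columns. □

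### C.5. Counting the cones

Take a cone in state $(k,1)$ with list $\mathcal L_k$. Choose a word of length $aS$ in which each of the letters $1,\dots,a$ occurs $S$ times. There are at least $(a!)^S$ such words, since one may concatenate any $S$ permutations. As long as the cones met are subdivided, follow a path in the tree through stages $j=1,\dots,2a+1$.

- If $j\le a$, read the next $S$ letters. For each letter $i$, pass to a child in which a column of type $(k-1,i)$ is replaced. Then pass to the child in which the column of type $(k-1,2a+1-j)$ is replaced.
- If $a<j\le2a$, pass to the child in which the one remaining column of type $(k-1,2a+1-j)$ is replaced.
- If $j=2a+1$, pass to the child in which the column of type $(o(k),2a+1)$ is replaced.

The word leaves one column of each type $(k-1,i)$ with $i\le a$. Hence every cone subdivided during stage $j$ is in state $(k,j)$. By Lemma 6 the required child exists, whichever optimal solution is used, and its new column has type $(k,j)$.

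The path ends in state $(k+1,1)$ with list $\mathcal L_{k+1}$. Different words lead to different nodes, because at the first differing letter they replace different columns.

For $0<\rho\le1$, put $k_1=\lfloor(G+1)\log_{10}(1/\rho)\rfloor$. For $k\le k_1$ we have
$$V_{k,j}>g_k>10^{-k/(G+1)}\ge\rho .$$
If $k_1\ge k_0$, iterating the construction gives at least
$$(a!)^{S(k_1-k_0)}\ge c\,\rho^{-\beta},\qquad\beta=\frac{(G+1)\,S\log(a!)}{\log10},\tag{11}$$
nodes in state $(k_1,1)$, where $c=(a!)^{-S(k_0+1)}$. These nodes and all their ancestors have $\mu>(1+\rho)/(1+\varepsilon)$.

Take $\rho=\varepsilon>0$. The algorithm stops only after subdividing every generated cone with $\mu>1$, so it generates all these nodes under any selection rule. If $k_1<k_0$, then $c\,\varepsilon^{-\beta}\le1$ and the bound is trivial.

Finally, choose
$$a=\lfloor p/20\rfloor,\quad S=\lfloor n/(4a)\rfloor,\quad M=\lfloor r/8\rfloor,\quad G=\min\{\lfloor n/20\rfloor,\ LN_0\},$$
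with $L$ and $N_0$ as in Lemma 3. The right-hand sides in (10) are at most $0.8n+8$ and $0.7r+12$. So (10) and the hypotheses of Lemma 3 hold once $n$ and $r$ exceed an absolute constant. Moreover,
$$G=\Omega(\min\{n,r\log r\}),\qquad S\log(a!)=\Omega(n\log p).$$
This gives the stated bound on $\beta$. □

## Appendix D. Proof of Theorem 6

By (4), the value of a child is at most that of its parent. Under best-first selection, $\mu^{(N)}$ is therefore nonincreasing in $N$. Put $\rho=\mu^{(N)}-1$. Each of the first $N$ subdivided cones ends a chain with $\delta_d\ge\rho$. By Theorem 2,
$$N\le2\,p^{\,n+n\Gamma(1+\log(\kappa/\rho))}.$$
Solving for $\rho$ gives the upper bound.

For the lower bound, apply Sect. C.5 with $\varepsilon=0$, and let $\rho>0$ be so small that $k_1\ge k_0$. Before the algorithm can stop, or select a cone with $\mu\le1+\rho$, it must subdivide every generated cone with $\mu>1+\rho$. By (11), this takes at least $c\rho^{-\beta}$ subdivisions.

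Since $\rho$ can be arbitrarily small, an $N$-th subdivision takes place for every $N$. Whenever $\mu^{(N)}-1$ is below the fixed threshold that ensures $k_1\ge k_0$, taking $\rho=\mu^{(N)}-1$ gives
$$N\ge c\,(\mu^{(N)}-1)^{-\beta}.$$
This is the required bound, and decreasing $c'$ to at most that threshold covers the remaining $N$. □
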